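\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\BC}{{\mathbb B}{\mathbb C}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\e}{{\mathbf e}}
\renewcommand{\i}{{\mathbf i}}
\renewcommand{\j}{{\mathbf j}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Convergence of the bicomplex perceptron]{When and how fast the complex and bicomplex perceptrons converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
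We correct and sharpen the perceptron convergence theorem for complex and bicomplex neurons with $k$ sectors. For $k\ge3$, the usual learning rule, run in epochs on $N$ examples with margin $\gamma$, stops after $O((m/\gamma^2)^{k/(k-2)})$ corrections, where $m\le N$ bounds the number of corrections in one epoch. The exponent of $\gamma$ is exact: some data require $\Omega(\gamma^{-2k/(k-2)})$ corrections in every order of presentation. Without a hypothesis on the order, the convergence theorem is false. We also determine all bicomplex learning rates for which it holds in epochs, and all those for which it holds in every order.
\end{abstract}

\maketitle

\section{Introduction}

Rosenblatt's perceptron learns a linear classifier by adjusting its weights after each error. Block \cite{block} and Novikoff \cite{novikoff} proved that on separable data it makes finitely many errors, whatever the order of the examples. The multi-valued neuron of N.~Aizenberg and his collaborators (see \cite{AAV,aiz}) has complex weights, and its output records which of $k$ equal sectors contains the weighted sum of the inputs.

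Alpay, Diki and Vajiac \cite{ADV} carried this neuron over to the bicomplex algebra. Their main result \cite[Theorem 4.5]{ADV} states that the bicomplex learning rule stops after finitely many steps on $k$-separable data. It is derived from a complex version \cite[Theorem 3.5]{ADV}, which they also attribute to \cite{georgiou,AAV}. Neither statement restricts the order of the examples. All our references to \cite{ADV} are to the arXiv version.

We show that the order matters. The rule can run forever on a finite separable family, even when every example recurs with bounded gaps. For $k\ge3$ it does converge when it is run in epochs or on random examples, and we prove this with explicit bounds that do not involve the dimension.

\subsection{Preliminaries: the classical argument}\label{classical}
The classical proof compares two estimates. After $t$ corrections, separability gives $\|W\|\ge c t$. On the other hand, each correction makes a right or obtuse angle with the current weight, so that $\|W\|^2\le c't$.

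The proof in \cite{ADV} follows this plan. Let $\varepsilon=e^{2\pi\i/k}$. The second estimate is there deduced from the inequality $\Re\big(\overline z(\varepsilon^q-\varepsilon^s)\big)\le0$, where $z$ is the weighted sum, $\varepsilon^q$ the desired output and $\varepsilon^s$ the actual one. However, for $q=0$ and $z=e^{-\i\eta}$ with $\eta\downarrow0$, we have $s=k-1$, and the left side tends to $1-\cos(2\pi/k)>0$. The cause is that each output lies on an edge of its sector, so that all corrections are tilted by the angle $\pi/k$. We shall see that the estimate $\|W\|^2\le c't$ itself fails.

\subsection{Overview of the results}
Section~\ref{bc} fixes the bicomplex notation. Section~\ref{cx} treats the complex neuron. It proves convergence in epochs and under random sampling (Theorems~\ref{epochs} and~\ref{random}), divergence for other orders (Theorem~\ref{diverge}), and a lower bound valid for all orders (Theorem~\ref{lower}). Section~\ref{main} contains the main result, Theorem~\ref{mainthm}, and its specialization to the rule of \cite{ADV}, Corollary~\ref{cor}.

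If the outputs are placed on the bisectors of the sectors, the tilt disappears. The rule is then a case of the classical multiclass perceptron \cite{duda}. We claim nothing new for that case, and our counterexamples do not affect it. We have not checked the exact formulations in \cite{georgiou,AAV,aiz}.

Our growth estimate uses the multiplier method of Zames and Falb \cite{ZF}, with exponential weights as in \cite{BLR} and with the standard coefficients of discrete fractional integration \cite{lubich}. The nearest recent work concerns the Frank--Wolfe method for strongly monotone variational inequalities, which covers the variant of the rule that searches for a worst example at every step. Hough \cite{hough} proved convergence of that method, Harks \cite{harks} obtained rates on polytopes, and a sharp dimension-free power rate is announced in \cite[\S1.6]{FW}. In the present paper the algorithm does not choose its examples. Our proofs use none of these results.

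\section{Bicomplex numbers}\label{bc}

The commutative algebra $\BC$ consists of the numbers $z_1+\j z_2$, where $z_1,z_2\in\C=\C(\i)$ and $\j^2=-1$; see \cite{bcbook}. The elements $\e_1=(1+\i\j)/2$ and $\e_2=(1-\i\j)/2$ satisfy
\[
\e_1^2=\e_1,\qquad \e_2^2=\e_2,\qquad \e_1\e_2=0,\qquad \e_1+\e_2=1 .
\]
Every $\mathsf Z\in\BC$ can be written uniquely as $Z_1\e_1+Z_2\e_2$ with $Z_1,Z_2\in\C$. Sums and products act separately on these two components, and $\mathsf Z$ is invertible exactly when $Z_1Z_2\ne0$. We put $\mathsf Z^*=\overline{Z_1}\e_1+\overline{Z_2}\e_2$, and use the same notation for vectors.

The weighted sum of a complex or bicomplex input $X$ is $W\cdot X=\sum_jW_jX_j$. A bias is included by making one input coordinate constant. Hermitian inner products $\ip{\cdot}{\cdot}$ are linear in the first variable.

\section{Convergence and divergence in the complex case}\label{cx}

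\subsection{The learning rule}
Fix $k\ge2$, and put $\theta=\pi/k$ and $\varepsilon=e^{2\i\theta}$. The activation function is $P(z)=\varepsilon^q$ on the $q$-th sector $2q\theta\le\arg z<2(q+1)\theta$, and we set $P(0)=1$. An \emph{example} is a pair $(X,q)\in\C^n\times\mathbb Z/k\mathbb Z$. Given a learning rate $C\in\C\setminus\{0\}$, presenting this example has the effect
\begin{equation}\label{rule}
W\longmapsto W+C\big(\varepsilon^q-P(W\cdot X)\big)\overline X .
\end{equation}
The step is a \emph{correction} if $P(W\cdot X)\neq\varepsilon^q$.

\begin{definition}
A family of examples is \emph{$k$-separable} if some $U\in\C^n$ satisfies $U\cdot X\ne0$ and $P(U\cdot X)=\varepsilon^q$ for all of them. It has \emph{margin} $\gamma>0$ if, moreover, $R=\sup\|X\|$ is finite and $U$ can be chosen of norm one so that each open disc with centre $U\cdot X$ and radius $\gamma R$ lies in the corresponding sector.
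\end{definition}

A finite $k$-separable family always has a positive margin, as one sees on replacing $U$ by $e^{\i\eta}U/\|U\|$ with small $\eta>0$.

\begin{definition}
The \emph{tilt} of $C$ is the angle $\phi\in(-\pi,\pi]$ such that $C=|C|e^{\i(\theta-\phi)}$. We write $\beta=2|\phi|/\pi$ and $\sigma=1-\beta$.
\end{definition}

The usual rule has $C>0$, and hence $\phi=\pi/k$ and $\beta=2/k$.

We normalize the variables by setting
\[
y=\frac{e^{\i\theta}\varepsilon^q\,\overline X}{R},\qquad
w=\frac{W}{2R|C|\sin\theta},\qquad
g_r(y)=\frac{1-\varepsilon^r}{2\sin\theta}\,y .
\]
If $P(W\cdot X)=\varepsilon^{q+r}$, then $\ip wy$ is zero or has its argument in $[(2r-1)\theta,(2r+1)\theta)$, and \eqref{rule} becomes
\begin{equation}\label{nrule}
w\longmapsto w+e^{-\i\phi}g_r(y).
\end{equation}
We denote by $B$ the norm of the initial value of $w$, and by $\Sigma$ the closed sector $|\arg\zeta|\le\theta$. Finally, let
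\[
\ell_y(w)=\max_r\big(-\Re\ip w{g_r(y)}\big),\qquad \mu_r=\frac{\sin^2r\theta}{\sin^2\theta}.
\]
We have $\ell_y\ge0$ because $g_0=0$. Also $\mu_0=0$, and $\mu_r\ge1$ for $r\neq0$.

\begin{lemma}\label{basic}
The index $r$ used in \eqref{nrule} attains the maximum defining $\ell_y(w)$. If $U$ realizes the margin $\gamma$, then for every $r$,
\[
\|g_r(y)\|^2\le\mu_r,\qquad \Re\ip U{g_r(y)}\ge\gamma\mu_r .
\]
\end{lemma}

\begin{proof}
With $\zeta=\ip wy$ we have $-2\sin\theta\,\Re\ip w{g_r(y)}=\Re(\varepsilon^{-r}\zeta)-\Re\zeta$. This is largest when $\varepsilon^{-r}\zeta\in\Sigma$, which proves the first claim. The norm bound follows from $\|y\|\le1$. The margin condition means that $\ip Uy=\gamma/\sin\theta+\zeta'$ with $\zeta'\in\Sigma$. Since $\Re((1-\varepsilon^{-r})\zeta')\ge0$, we get
\[
\Re\ip U{g_r(y)}\ge\frac{\gamma(1-\cos2r\theta)}{2\sin^2\theta}=\gamma\mu_r.\qedhere
\]
\end{proof}

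The \emph{weighted count} $\M$ of a finite run is the sum of $\mu_r$ over its steps. It is at least the number of corrections. By Lemma~\ref{basic} and the Cauchy--Schwarz inequality, the final weight satisfies
\begin{equation}\label{progress}
\gamma\M\le B+\|w\|.
\end{equation}
Two ranges of the tilt can be settled at once. The first is the classical one.

\begin{proposition}\label{ends}
\textup{(a)} If $\phi=0$, a family with margin $\gamma$ causes at most $\gamma^{-2}+4B/\gamma$ corrections, in any order.

\textup{(b)} If $|\phi|\ge\pi/2$, a family consisting of one example $y$ is never learned from an initial weight with $\ell_y(w)>0$.
\end{proposition}

\begin{proof}
(a) Each step has $\Re\ip w{g_r(y)}\le0$, so $\|w\|^2\le B^2+\M$. Now \eqref{progress} gives $\gamma\M\le2B+\sqrt\M\le2B+\gamma\M/2+1/(2\gamma)$.

(b) If the step uses $g=g_r(y)$, then $\ell_y(w+e^{-\i\phi}g)\ge\ell_y(w)-\|g\|^2\cos\phi\ge\ell_y(w)$. Thus $\ell_y$ stays positive, whereas it vanishes when the output is correct.
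\end{proof}

\subsection{A growth estimate}
For $0<\alpha\le1$, write $(1-z)^{-\alpha}=\sum_{j\ge0}c_jz^j$. The coefficients are positive and nonincreasing, with $c_0=1$ and $c_1=\alpha$. Moreover,
\begin{equation}\label{csum}
\sum_{j<L}c_j=\prod_{j=1}^{L-1}\Big(1+\frac\alpha j\Big)\le3L^\alpha .
\end{equation}
We shall use the next lemma with $\alpha=\sigma$ for the upper bounds, and with $\alpha=\beta$ for the lower bound.

\begin{lemma}\label{pos}
Let $L\ge1$, $\rho=1-1/(2L)$ and $|\psi|\le(1-\alpha)\pi/2$. For all $d_0,\dots,d_{L-1}$ in a complex Hilbert space,
\[
Q:=\Re\Big(e^{\i\psi}\sum_{0\le s\le t<L}\rho^{2t}c_{t-s}\ip{d_s}{d_t}\Big)\ge\frac{\alpha}{11}L^{\alpha-1}\Big\|\sum_td_t\Big\|^2 .
\]
\end{lemma}

\begin{proof}
Let $D(z)=\sum d_tz^t$. By Parseval's identity, $Q$ is the mean of $\Re(e^{\i\psi}(1-z)^{-\alpha})\|D(z)\|^2$ over the circle $|z|=\rho$. Put $\chi=\arg(1-z)\in(-\pi/2,\pi/2)$. Concavity of the cosine on $[0,\pi/2]$ gives
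\[
\cos(\psi-\alpha\chi)\ge\cos\big((1-\alpha)\tfrac\pi2+\alpha|\chi|\big)\ge\alpha\cos\chi .
\]
Since $|1-z|\ge\Re(1-z)\ge1-\rho$, it follows that
\[
\Re\big(e^{\i\psi}(1-z)^{-\alpha}\big)\ge\frac{\alpha\Re(1-z)}{|1-z|^{1+\alpha}}\ge\frac{\alpha(1-\rho)^{2-\alpha}}{|1-z|^2}.
\]
The Taylor coefficients of $D(z)/(1-z)$ equal $\sum_td_t$ from the index $L-1$ on. A second use of Parseval's identity gives
\[
Q\ge\alpha(1-\rho)^{2-\alpha}\frac{\rho^{2L-2}}{1-\rho^2}\Big\|\sum_td_t\Big\|^2 .
\]
To finish, use $\rho^{2L-2}\ge1/e$, $1-\rho^2\le2(1-\rho)$ and $4e<11$.
\end{proof}

\begin{lemma}\label{growth}
Let $|\phi|<\pi/2$. In a complex Hilbert space, let $v_0=0$ and $v_{t+1}=v_t+e^{-\i\phi}d_t$ for $0\le t<L$. Suppose that there are numbers $\Phi_t,E_t\ge0$, with $\Phi_0=0$, such that
\begin{equation}\label{hyp}
\Re\ip{v_t-v_s}{d_t}\le\Phi_s-\Phi_t+E_t\qquad(0\le s<t<L).
\end{equation}
Then
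\[
\|v_L\|^2\le\frac{11}{\sigma}L^\beta\sum_{t<L}\big(\|d_t\|^2+E_t\big).
\]
\end{lemma}

\begin{proof}
Take $\alpha=\sigma$ and $\psi=-\phi$ in Lemma~\ref{pos}. It suffices to prove $Q\le\sum_t(\|d_t\|^2+E_t)$. For $t\ge1$, put $K_{t0}=c_t$, and $K_{ts}=c_{t-s}-c_{t-s+1}$ when $1\le s<t$. These numbers are nonnegative, and $\sum_{s\le j}K_{ts}=c_{t-j}$ for $j<t$. Hence
\[
e^{-\i\phi}\sum_{s<t}c_{t-s}d_s=\sum_{s<t}K_{ts}(v_t-v_s).
\]
We also have $\sum_{s<t}K_{ts}=\sigma$ for $t\ge1$, and $\sum_{t>s}K_{ts}\le\sigma$ for $s\ge1$. Therefore \eqref{hyp} and $\Phi_0=0$ give
\[
Q\le\sum_t\big(\|d_t\|^2+\sigma E_t\big)+\sum_{s\ge1}\Phi_s\Big(\sum_{t>s}\rho^{2t}K_{ts}-\sigma\rho^{2s}\Big).
\]
Every term of the last sum is nonpositive.
\end{proof}

\subsection{Convergence theorems}
An \emph{epoch} presents each member of a finite list of examples exactly once. The order may change arbitrarily from one epoch to the next.

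\begin{theorem}\label{epochs}
Let $|\phi|<\pi/2$, and run \eqref{rule} in epochs on a list of $N$ examples with margin $\gamma$. Suppose that no epoch contains more than $m$ corrections; this always holds with $m=N$. Then the total number of corrections is at most
\begin{equation}\label{F}
F=\max\left\{\Big(\frac{220\,m}{\sigma\gamma^2}\Big)^{1/\sigma},\ \Big(\frac{144\,B^2}{\sigma\gamma^2}\Big)^{1/(1+\sigma)}\right\}.
\end{equation}
After at most $F$ epochs, all examples are classified correctly.
\end{theorem}

\begin{proof}
For $t\ge1$, let $v_t$ be the weight at the start of epoch $t$. In that epoch, let $w_{tj}$ be the weight to which the $j$-th example $y_j$ is presented, and let $e^{-\i\phi}g_{tj}$ be the resulting increment. Put
\[
d_t=\sum_jg_{tj},\qquad a_t=\sum_j\|g_{tj}\|,\qquad \Lambda_t=\sum_j\ell_{y_j}(w_{tj}).
\]
For $t=0$, put $v_0=w_{0j}=0$, $d_0=e^{\i\phi}v_1$ and $a_0=\Lambda_0=0$.

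The distance $\|w_{tj}-v_t\|$ is at most the sum of the norms of the earlier increments of the epoch. So it is at most $a_t$, and $\sum_j\|w_{tj}-v_t\|\,\|g_{tj}\|\le a_t^2/2$. By Lemma~\ref{basic} and the definition of $\ell_y$,
\[
\Re\ip{w_{tj}}{g_{tj}}=-\ell_{y_j}(w_{tj}),\qquad -\Re\ip{w_{sj}}{g_{tj}}\le\ell_{y_j}(w_{sj}).
\]
Summing over $j$, we obtain for $0\le s<t$
\[
\Re\ip{v_t}{d_t}\le-\Lambda_t+\tfrac12a_t^2,\qquad -\Re\ip{v_s}{d_t}\le\Lambda_s+a_sa_t .
\]
Thus \eqref{hyp} holds with $\Phi_t=\Lambda_t+a_t^2/2$ and $E_t=3a_t^2/2$.

Let $\M$ be the weighted count of the first $T$ epochs. For $t\ge1$ we have $\|d_t\|\le a_t$, and the Cauchy--Schwarz inequality gives $\sum_{t\le T}a_t^2\le m\M$. By Lemma~\ref{growth},
\[
\|v_{T+1}\|^2\le\frac{11}\sigma(T+1)^\beta\Big(B^2+\frac52m\M\Big).
\]
Suppose that $T\ge1$ and that each of these epochs contains a correction. Then $T+1\le2\M$, and \eqref{progress} yields
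\[
\gamma\M\le\sigma^{-1/2}\M^{\beta/2}\big(6B+\sqrt{55\,m\M}\big).
\]
One of the two terms on the right is at least $\gamma\M/2$. In either case $T\le\M\le F$. Finally, an epoch without corrections shows that the weight is correct on all examples, and it never changes again.
\end{proof}

\begin{theorem}\label{random}
Let $|\phi|<\pi/2$. Draw the examples independently from a fixed distribution on a family, possibly infinite, with margin $\gamma$. Then the expected number of corrections in the first $T\ge1$ steps is at most
\begin{equation}\label{G}
\max\left\{\frac{88\,T^\beta}{\sigma\gamma^2},\ \frac{12\,B\,T^{\beta/2}}{\sqrt\sigma\,\gamma}\right\}.
\end{equation}
If the family is finite and each example has positive probability, then almost surely the algorithm reaches a weight that is correct on all examples.
\end{theorem}

\begin{proof}
Let $v_t$ be the weight before step $t\ge1$, and let $e^{-\i\phi}d_t$ be the increment at that step. Put $v_0=0$ and $d_0=e^{\i\phi}v_1$. We regard these as elements of the Hilbert space of square integrable random vectors. Let $\Phi_t=\E\,\ell_y(v_t)$, where $y$ is an independent example. For $s<t$, the $t$-th example is independent of $(v_s,v_t)$. Hence
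\[
\E\Re\ip{v_t}{d_t}=-\Phi_t,\qquad -\E\Re\ip{v_s}{d_t}\le\Phi_s ,
\]
and \eqref{hyp} holds with $E_t=0$. Lemma~\ref{growth} and the expectation of \eqref{progress} give
\[
\gamma\,\E\M\le\sigma^{-1/2}T^{\beta/2}\big(6B+\sqrt{22\,\E\M}\big),
\]
which implies \eqref{G}.

For the last claim, let $p>0$ be the least probability of an example. Let $\pi_t$ be the probability that $v_t$ misclassifies some example. This sequence is nonincreasing, so $pT\pi_T\le\E\M=O(T^\beta)$. As $\beta<1$, we get $\pi_T\to0$.
\end{proof}

\subsection{Divergence for other orders}
For the rest of this section, $0<|\phi|<\pi/2$ and the initial weight is zero. We describe an example by its vector $y$ and its label $q$. We may drop the normalization of $\|y\|$, since multiplying all the $y$ by one positive constant only rescales the run.

The \emph{depth} of a complex number is its distance from $\C\setminus\Sigma$. If $\ip wy$ has positive depth, then $w$ classifies the example correctly. If all the numbers $\ip uy$ have depth at least $d>0$, then the family has margin $d/(\|u\|\max\|y\|)$.

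\begin{lemma}\label{gadget}
\textup{(a)} For a vector $f$ and $\kappa=\pm1$, let $y=y[f,\kappa]=\i\kappa e^{-\i\kappa\theta}f$, with any label. Suppose that
\begin{equation}\label{near}
\ip wf=p+\i\kappa h,\qquad p,h\in\mathbb R,\qquad 0<|p|\le h/k .
\end{equation}
If $p>0$, then $\ip wy$ has depth $p$. If $p<0$, then presenting $y$ changes $w$ to $w+e^{-\i\phi}f$.

\textup{(b)} There is $\delta=\delta(k,\phi)>0$ with the following property. For each $v\ne0$ there is an example $y$, called the \emph{starter} for $v$, such that $\|y\|\le\|v\|$, presenting $y$ changes the weight $0$ to $v$, and $\ip wy$ has depth at least $\delta|\ip wv|$ whenever $|\arg\ip wv|\le\delta$.
\end{lemma}

\begin{proof}
(a) The number $\ip wy=e^{\i\kappa\theta}(h-\i\kappa p)$ has argument $\kappa(\theta-\arctan(p/h))$, and $|\arctan(p/h)|\le1/k<\theta$. For $p>0$ it lies in $\Sigma$, at distance $p$ from the nearer edge. For $p<0$ the index in \eqref{nrule} is $r=\kappa$, and $g_\kappa(y)=-\i\kappa e^{\i\kappa\theta}y=f$.

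(b) Since $0<\pi/2+\phi<k\theta$, some $r\in\{1,\dots,k-1\}$ satisfies $|r\theta-\pi/2-\phi|<\theta$. The number $\chi=e^{-\i\phi}(1-\varepsilon^r)/(2\sin\theta)$ has modulus at least $1$ and argument $r\theta-\pi/2-\phi$. Take $y=v/\chi$, with label $-r$. Since $P(0)=1$, the weight $0$ is changed to $\chi y=v$. Also $\ip wy=\ip wv/\overline\chi$, and $1/\overline\chi$ is an interior point of $\Sigma$. This gives the last property.
\end{proof}

In the two constructions below we assume $\phi>0$. For the opposite tilt, conjugate the vectors $f,v,u,w$ and change the signs $\kappa$. This preserves the hypotheses of Lemma~\ref{gadget}.

We say that an order has \emph{bounded gaps} if, for some $L$, every example occurs among any $L$ consecutive presentations.

\begin{theorem}\label{diverge}
Let $0<|\phi|<\pi/2$. There are a finite $k$-separable family in $\C^2$ and an order with bounded gaps for which \eqref{rule}, started at zero, makes infinitely many corrections.
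\end{theorem}

\begin{proof}
Let $b=\sin(\phi/4)$, and let $\Omega$ be a finite subset of the unit circle that meets every arc of length $\phi/4$. Fix $A\ge k+1$ so large that $|\arg(A+\frac\i2e^{-\i\phi})|\le\delta$. Let $a\in(0,1)$ be small, and put $\eta=a^{3/4}$. The family consists of the starter for $v=(A+\frac\i2e^{-\i\phi},0)$ and the examples $y[f_{\kappa,\omega},\kappa]$, where
\[
f_{\kappa,\omega}=(ae^{\i\phi}-\i\kappa,\ \eta\omega),\qquad\kappa=\pm1,\quad\omega\in\Omega .
\]
For $u=(1,0)$ we have $\ip u{f_{\kappa,\omega}}=ae^{-\i\phi}+\i\kappa$. By Lemma~\ref{gadget}, $u$ separates the family when $a$ is small.

We first present the starter, and then perform \emph{main steps} $t=0,1,\dots$. Let $w_t=(x_t,\xi_t)$ be the weight before main step $t$. This step presents the example with $\kappa_t=(-1)^t$ and with $\omega_t\in\Omega$ chosen so that
\[
\pi/2+\phi/4\le\arg(\omega_t\overline{\xi_t})\le\pi/2+\phi/2 .
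\]
If $\xi_t=0$, any $\omega_t$ will do. In both cases,
\begin{equation}\label{spiral}
\Re(\xi_t\overline{\omega_t})\le-b|\xi_t|,\qquad|\xi_t+\eta e^{-\i\phi}\omega_t|\ge|\xi_t|+b\eta .
\end{equation}
After every $L$ main steps we insert one pass through the whole family, so the order has bounded gaps. Such a pass moves the weight by at most $\sum_y\|y\|/\sin\theta$. We choose $L$ so that this is at most $a^2L$. The passes before main step $t$ then move the weight by at most $a^2t$ in total.

We claim that main step $t$ is a correction with increment
\[
e^{-\i\phi}f_{\kappa_t,\omega_t}=(a-\i\kappa_te^{-\i\phi},\ \eta e^{-\i\phi}\omega_t).
\]
Assume this for all earlier main steps. Adding the increments and using \eqref{spiral}, we get
\[
\big|x_t-A-at-\tfrac\i2\kappa_te^{-\i\phi}\big|\le a^2t,\qquad(b\eta-a^2)t\le|\xi_t|\le(\eta+a^2)t .
\]
Therefore $\ip{w_t}{f_{\kappa_t,\omega_t}}=\i\kappa_t(A+at)+Z_t$, where
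\[
\big|Z_t+\tfrac12e^{-\i\phi}-\eta\xi_t\overline{\omega_t}\big|\le a(A+1)+3a^2t .
\]
It follows that
\begin{align*}
\Re Z_t&\le-\tfrac12\cos\phi+a(A+1)+(4a^2-b^2a^{3/2})t,\\
|Z_t|&\le\tfrac12+a(A+1)+(4a^2+a^{3/2})t .
\end{align*}
If $a$ is small enough, independently of $t$, then $\Re Z_t<0$ and $|Z_t|\le(A+at)/(k+1)$. So \eqref{near} holds with $p<0$, and Lemma~\ref{gadget} proves the claim.
\end{proof}

\begin{remark}\label{linear}
The same estimates hold when the inserted passes are omitted. The first $N$ presentations then form a list, with repetitions, whose margin is bounded below independently of $N$ and whose first epoch consists of $N$ corrections. So any bound in Theorem~\ref{epochs} must grow at least linearly with $m$.
\end{remark}

\subsection{A lower bound for every order}

\begin{theorem}\label{lower}
Let $0<|\phi|<\pi/2$. There is $c=c(k,\phi)>0$ such that, for every sufficiently small $\gamma>0$, some finite family with margin $\gamma$ has the following property. Started at zero, and in any order of presentation, the rule \eqref{rule} needs at least $c\gamma^{-2/\sigma}$ corrections to classify the family correctly. For one cyclic order, no epoch contains more than one correction.
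\end{theorem}

\begin{proof}
We construct a family in which exactly one example is misclassified at each stage. The increments of the weight will be specified through their Gram matrix.

\emph{Step 1: the matrix.} Put
\[
K=7(k+1),\qquad K'=(22K/\beta)^2,\qquad\Delta=(2K'+2K+4)/\cos\phi .
\]
Fix an integer $L_1$ with $L_1^\beta>\Delta+2K'+2K$. Given $J\ge1$, let $T=(2^J-1)L_1$. Split $\{0,\dots,T\}$ into consecutive blocks $I_0=\{0\},I_1,\dots,I_J$, where $|I_l|=L_l=2^{l-1}L_1$ for $l\ge1$. Put
\[
\kappa_j=(-1)^j,\qquad\nu_l=\frac\beta{11}L_l^{\beta-1},\qquad b_l=\frac{KL_l^\beta}{|I_{l-1}|}\qquad(l\ge1).
\]
For $l\ge2$ we have $b_l=2KL_l^{\beta-1}\le2K$ and $b_l^2=K'\nu_l^2$.

Take $\alpha=\beta$ in the definition of the $c_j$. If $s\le j$ occupy the positions $s',j'\in\{0,\dots,L_l-1\}$ of the block $I_l$, $l\geq1$, let
\[
a_{sj}=\Big(1-\frac1{2L_l}\Big)^{2j'}c_{j'-s'} .
\]
These numbers lie in $(0,1]$ and are monotone in each index. Hence, when one index runs through consecutive values in $I_l$,
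\begin{equation}\label{sums}
0\le\sum a_{sj}\le3L_l^\beta,\qquad\Big|\sum\kappa_s\kappa_ja_{sj}\Big|\le1 .
\end{equation}
Here the first bound comes from \eqref{csum}. For $s<j$, define
\[
H_{sj}=\begin{cases}(1+K'\kappa_s\kappa_j)a_{sj}&\text{if }s,j\in I_l,\\
-\kappa_jb_l&\text{if }s\in I_{l-1},\ j\in I_l,\\
0&\text{otherwise.}\end{cases}
\]
Let $G$ be the Hermitian matrix with $G_{sj}=-\i e^{\i\phi}H_{sj}$ for $s<j$, with $G_{jj}=\Delta$ for $j\ge1$, and with $G_{00}=\Delta_0$. The constant $\Delta_0$ will be chosen large, depending only on $k$ and $\phi$.

\emph{Step 2: positivity.} For $x\in\C^{T+1}$, put $S_l=\sum_{j\in I_l}x_j$ and $S_l'=\sum_{j\in I_l}\kappa_jx_j$. We claim that
\begin{equation}\label{gram}
\sum_{s,j}G_{sj}x_s\overline{x_j}\ge2\|x\|^2+\sum_{l\ge1}\nu_l\big(|S_l|^2+|S_l'|^2\big).
\end{equation}
Apply Lemma~\ref{pos} with $\alpha=\beta$ and $\psi=\phi-\pi/2$, first to $(x_j)_{j\in I_l}$ and then to $(\kappa_jx_j)_{j\in I_l}$. Since $a_{jj}\le1$, the off-diagonal terms inside $I_l$ contribute at least
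\[
2\nu_l|S_l|^2+2K'\nu_l|S_l'|^2-(2+2K')\sum_{j\in I_l}|x_j|^2 .
\]
The terms joining $I_{l-1}$ to $I_l$ contribute at least
\[
-2b_l|S_{l-1}||S_l'|\ge-K'\nu_l|S_l'|^2-\frac{b_l^2}{K'\nu_l}|S_{l-1}|^2 .
\]
For $l\ge2$, the last coefficient equals $\nu_l\le\nu_{l-1}$. As $\Delta\ge2K'+4$, inequality \eqref{gram} follows once $\Delta_0\ge2+b_1^2/(K'\nu_1)$.

\emph{Step 3: partial sums.} For $1\le t\le T+1$ and $j\in I_l$ with $l\ge1$, define real numbers $p_{tj},h_{tj}$ by
\[
p_{tj}+\i\kappa_jh_{tj}=e^{-\i\phi}\sum_{s<t}G_{sj}.
\]
If $t\le j$, then $p_{tj}=0$ and $h_{tj}=-\kappa_j\sum_{s<t}H_{sj}\ge0$. Indeed, the terms from $I_{l-1}$ are positive and add up to $KL_l^\beta$, while the later terms change the sum by at most $3L_l^\beta+K'\le KL_l^\beta$.

If $t>j$, then
\[
p_{tj}+\i\kappa_jh_{tj}=\i\kappa_jKL_l^\beta-\i\sum_{s\in I_l,\ s<j}H_{sj}+e^{-\i\phi}\Delta+\i e^{-2\i\phi}\sum_{j<s<t}H_{js}.
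\]
In the last sum, the terms from $I_{l+1}$ alternate in sign and contribute at most $2K$ in modulus. So \eqref{sums} gives $p_{tj}\ge\Delta\cos\phi-K'-2K>0$. It also shows that the last three terms on the right have total modulus at most $6L_l^\beta+2K'+\Delta+2K<7L_l^\beta$. Since $K=7(k+1)$, we obtain
\begin{equation}\label{past}
0<p_{tj}<h_{tj}/k\qquad(t>j).
\end{equation}
Finally, $\sum_{s<t}G_{s0}$ is within $b_1$ of $\Delta_0$. For large $\Delta_0$ it is therefore nonzero, and
\begin{equation}\label{start}
\Big|\arg\sum_{s<t}G_{s0}\Big|<\delta .
\end{equation}

\emph{Step 4: the examples.} For each $j\ge1$, add $\eta e^{\i\phi}(1+\i k\kappa_j)$ to $G_{0j}$ and $-2\eta e^{\i\phi}$ to $G_{j-1,j}$, and keep $G$ Hermitian. For small $\eta>0$, the strict inequalities \eqref{past} and \eqref{start} persist, and \eqref{gram} holds with $\|x\|^2$ in place of $2\|x\|^2$. We now have
\begin{equation}\label{future}
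p_{tj}=\eta\quad(t<j),\qquad p_{jj}=-\eta,\qquad h_{tj}\ge k\eta\quad(t\le j).
\end{equation}
Since $G$ is positive definite, $\C^{T+1}$ has a basis $f_0,\dots,f_T$ with $\ip{f_s}{f_j}=G_{sj}$. Put $w_t=e^{-\i\phi}\sum_{s<t}f_s$. Let $y_0$ be the starter for $v=w_1$. For $j\ge1$, let $y_j=y[f_j,\kappa_j]$, with label $0$.

At $w_0=0$ only $y_0$ is misclassified, and its correction gives $w_1$. For $t,j\ge1$ we have $\ip{w_t}{f_j}=p_{tj}+\i\kappa_jh_{tj}$ and $\ip{w_t}v=\sum_{s<t}G_{s0}$. By Lemma~\ref{gadget} and \eqref{past}--\eqref{future}, the only example misclassified by $w_t$, $t\le T$, is $y_t$, and its correction gives $w_{t+1}$. The weight $w_{T+1}$ is correct on all examples. Thus every order needs exactly $T+1$ corrections. The cyclic order $y_T,\dots,y_0$ makes at most one of them in each epoch.

\emph{Step 5: the margin.} Define $u$ by $\ip uv=1$ and $\ip u{f_j}=1+\i k\kappa_j$ for $j\ge1$. By Lemma~\ref{gadget}, all the numbers $\ip u{y_j}$ have depth at least $\min(1,\delta)$. Write $u=\sum x_jf_j$. The Cauchy--Schwarz inequality and the perturbed form of \eqref{gram} give
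\[
\|u\|^2=\sum_j\overline{x_j}\ip u{f_j}\le|x_0|+\sum_{l\ge1}\big(|S_l|+k|S_l'|\big)\le\Big(1+(1+k^2)\sum_{l=1}^J\nu_l^{-1}\Big)^{1/2}\|u\| .
\]
The last sum is geometric, so $\|u\|^2=O(T^\sigma)$, with a constant depending only on $k$ and $\phi$. Also $\|y_j\|^2\le\max(\Delta,\Delta_0)$. Hence the family has margin $c'T^{-\sigma/2}$ for some $c'=c'(k,\phi)>0$. Take the largest $J$ for which this is at least $\gamma$. Increasing $J$ by one at most triples $T$, so $T\ge\frac13(c'/\gamma)^{2/\sigma}$.
\end{proof}

\begin{remark}
In this run, \eqref{gram} gives $\|w_{T+1}\|^2\ge\frac{\beta}{11}(T/2)^{1+\beta}$. So no choice of order restores the classical estimate of Subsection~\ref{classical} with a constant independent of the family. The convention $P(0)=1$ is used only for the first step of the two constructions.
\end{remark}

\section{Convergence and divergence in the bicomplex case}\label{main}

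\subsection{The bicomplex learning rule}
As in \cite{ADV}, the activation function is
\[
\mathcal P(Z_1\e_1+Z_2\e_2)=P(Z_1)\e_1+P(Z_2)\e_2 .
\]
An example consists of an input $\mathsf X=X_1\e_1+X_2\e_2\in\BC^n$ and a desired output $\mathsf Y=\varepsilon^{q_1}\e_1+\varepsilon^{q_2}\e_2$. For an invertible learning rate $\mathsf C=C_1\e_1+C_2\e_2$, the rule is
\begin{equation}\label{bcrule}
\mathsf W\longmapsto\mathsf W+\mathsf C\big(\mathsf Y-\mathcal P(\mathsf W\cdot\mathsf X)\big)\mathsf X^* .
\end{equation}
The rule of \cite{ADV} is the case of real $\mathsf C$.

\begin{definition}
A bicomplex family is \emph{$k$-separable} if both complex families $\{(X_l,q_l)\}$, $l=1,2$, are. It has \emph{margin} $\gamma$ if both have margin $\gamma$.
\end{definition}

We write $\phi_l$, $\gamma_l$, $B_l$ and $F_l$ for the tilt, the margin, the normalized initial norm and the bound \eqref{F} in the $l$-th component.

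\subsection{The main theorem}

\begin{theorem}\label{mainthm}
Let $k\ge2$ and $\phi_*=\max(|\phi_1|,|\phi_2|)$.
\begin{enumerate}
\item The rule \eqref{bcrule}, run in epochs, stops on every finite $k$-separable family and from every initial weight if and only if $\phi_*<\pi/2$. In that case it makes at most $F_1+F_2$ corrections, and all examples are classified correctly after at most $\max(F_1,F_2)$ epochs.
\item It makes finitely many corrections on every finite $k$-separable family, from every initial weight and in every order, if and only if $\phi_*=0$. In that case it makes at most $\sum_l(\gamma_l^{-2}+4B_l/\gamma_l)$ corrections. If $0<\phi_*<\pi/2$, failure already occurs in $\BC^2$, from the zero weight and for an order with bounded gaps.
\item If $\phi_*<\pi/2$ and the examples are drawn independently from a fixed distribution on a family with positive margin, the expected number of corrections in $T$ steps is at most the sum of the two bounds \eqref{G}. A finite family whose examples all have positive probability is learned almost surely.
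\item If $0<\phi_*<\pi/2$, then for every sufficiently small $\gamma$ there is a finite family with margin $\gamma$ which, from the zero weight, needs at least $c\gamma^{-2\pi/(\pi-2\phi_*)}$ corrections in every order. Here $c>0$ depends only on $k$ and the tilts.
\end{enumerate}
\end{theorem}

\begin{proof}
In idempotent coordinates, \eqref{bcrule} consists of two copies of \eqref{rule}, with rates $C_1$ and $C_2$. A bicomplex step is a correction exactly when it is one in at least one component. Epochs and independent samples project to epochs and independent samples. The upper bounds and the convergence statements therefore follow from Theorem~\ref{epochs}, Proposition~\ref{ends}(a) and Theorem~\ref{random}.

For the other statements, we may assume that $|\phi_1|=\phi_*$. Given a complex family, replace each example $(X,q)$ by
\[
\mathsf X=X\e_1+e^{\i\theta}\varepsilon^q(1,0,\dots,0)\,\e_2,\qquad\mathsf Y=\varepsilon^q .
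\]
The second component has margin $\sin\theta$, and each class has the product form required in \cite[Definition 4.4]{ADV}. The first component runs the complex rule on the given family. It remains to apply Proposition~\ref{ends}(b) when $\phi_*\ge\pi/2$, and Theorems~\ref{diverge} and~\ref{lower} when $0<\phi_*<\pi/2$.
\end{proof}

\begin{corollary}\label{cor}
Let $k\ge3$, let $\mathsf C$ be a positive real number, and start from the zero weight. Run \eqref{bcrule} in epochs on $N$ examples with margin $\gamma$, with at most $m\le N$ corrections per epoch. Then the total number of corrections is at most
\[
2\Big(\frac{660\,m}{\gamma^2}\Big)^{k/(k-2)} .
\]
The exponent of $\gamma$ cannot be improved. For small $\gamma$, some families need $c(k)\gamma^{-2k/(k-2)}$ corrections in every order, and this occurs with $m=1$. If epochs are replaced by orders with bounded gaps, the rule need not stop.
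\end{corollary}

\begin{proof}
Here $\phi_1=\phi_2=\pi/k$ and $\sigma=(k-2)/k\ge1/3$, so Theorem~\ref{mainthm} applies. To obtain $m=1$, place the family of Theorem~\ref{lower} in both components, which then perform identical runs.
\end{proof}

\begin{remark}
For $k=2$, a nonzero real rate has $\phi_*=\pi/2$, and the rule can fail on a single example. For every $k$, the rates that work in all orders are exactly $e^{\i\pi/k}(a+b\,\i\j)$ with $a,b$ real and $a>|b|$.
\end{remark}

\section{Conclusions and open questions}

The phase of the learning rate decides whether the bicomplex perceptron converges in all orders, in epochs but not in all orders, or not even in epochs. For $k\ge3$ the usual real rate is in the middle range, and the classical exponent $2$ of the margin is replaced by $2k/(k-2)$.

We have not found the exact dependence on $m$. For a fixed small margin it lies between $m$ and $m^{k/(k-2)}$, by Remark~\ref{linear} and Corollary~\ref{cor}. We do not know whether the power $T^{2/k}$ for random sampling is optimal. Our negative examples use general complex inputs, as \cite{ADV} allows, and the dimension in Theorem~\ref{lower} grows as $\gamma\to0$. It remains to study inputs whose coordinates are roots of unity, and to find the exact rate in a fixed dimension.

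\begin{thebibliography}{99}

\bibitem{aiz} I.~Aizenberg, \emph{Complex-Valued Neural Networks with Multi-Valued Neurons}, Springer, 2011.

\bibitem{AAV} I.~Aizenberg, N.~Aizenberg and J.~Vandewalle, \emph{Multi-Valued and Universal Binary Neurons}, Kluwer, 2000.

\bibitem{ADV} D.~Alpay, K.~Diki and M.~Vajiac, A note on the complex and bicomplex valued neural networks, arXiv:2202.02354; Appl. Math. Comput. 445 (2023), 127864.

\bibitem{block} H.~D. Block, The perceptron: a model for brain functioning I, Rev. Mod. Phys. 34 (1962), 123--135.

\bibitem{BLR} R.~Boczar, L.~Lessard and B.~Recht, Exponential convergence bounds using integral quadratic constraints, arXiv:1503.07222.

\bibitem{duda} R.~O. Duda and P.~E. Hart, \emph{Pattern Classification and Scene Analysis}, Wiley, 1973.

\bibitem{georgiou} G.~M. Georgiou, The multivalued and continuous perceptron, World Congress on Neural Networks, vol.~IV (1993), 679--683.

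\bibitem{harks} T.~Harks, Last-iterate convergence of Frank--Wolfe for nonlinear variational inequalities on polytopes, arXiv:2610.17127.

\bibitem{FW} \emph{High-dimensional geometry and smoothed complexity of Frank--Wolfe dynamics}, arXiv:2612.49211.

\bibitem{hough} M.~Hough, Convergence of the Frank--Wolfe algorithm for monotone variational inequalities, arXiv:2603.12104.

\bibitem{lubich} C.~Lubich, Discretized fractional calculus, SIAM J. Math. Anal. 17 (1986), 704--719.

\bibitem{bcbook} M.~E. Luna-Elizarrar\'as, M.~Shapiro, D.~C. Struppa and A.~Vajiac, \emph{Bicomplex Holomorphic Functions}, Birkh\"auser, 2015.

\bibitem{novikoff} A.~Novikoff, On convergence proofs for perceptrons, Proc. Sympos. Math. Theory of Automata (New York, 1962), 615--622.

\bibitem{ZF} G.~Zames and P.~L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968), 89--108.

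\end{thebibliography}

\end{document}
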